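\documentclass[a4paper,leqno,10pt]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\A}{\mathcal A}
\newcommand{\LL}{\mathcal L}
\newcommand{\Om}{\Omega}
\newcommand{\e}{\varepsilon}

\title[The torsion--eigenvalue diagram of convex sets]{The structure of the Blaschke--Santal\'o diagram for the torsional rigidity and the first Dirichlet eigenvalue of convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the set of pairs $(\lambda_1(\Om),T(\Om)^{-1})$, where $\Om\subset\R^N$ is convex with unit volume. In every dimension we prove that it is the whole region between the graphs of two strictly increasing functions, which meet only at the point given by the ball and are locally Lipschitz away from it. We also compute both tangents at that point. This answers the questions of Lucardesi and Zucco on simple connectedness, on the continuity of the boundary, and on the minimal slope. For $N\ge4$ we show, through a sharp bound on the second variation of $\lambda_1$ under linear maps, that the lower boundary does not change if volumes smaller than one are allowed.
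\end{abstract}

\maketitle

\section{Introduction}

All the inequalities between two shape functionals on a class of sets can be read from one subset of the plane, the \emph{Blaschke--Santal\'o diagram}, which consists of the pairs of values that the functionals take together. An explicit formula for it is rarely available. One then asks whether the diagram has holes, how regular its boundary is, and what it looks like near its extremal points.

We answer these questions for the first Dirichlet eigenvalue and the torsional rigidity,
\[
\lambda_1(\Om)=\min_{u\in H^1_0(\Om)\setminus\{0\}}\frac{\int_\Om|\nabla u|^2}{\int_\Om u^2},\qquad
T(\Om)=\max_{u\in H^1_0(\Om)\setminus\{0\}}\frac{(\int_\Om u)^2}{\int_\Om|\nabla u|^2},
\]
on bounded open convex sets of $\R^N$, $N\ge2$. Write $X=\lambda_1$ and $Y=1/T$. The two diagrams
\[
\mathcal D=\{(X(\Om),Y(\Om)):\Om\text{ convex},\ |\Om|=1\},\qquad
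\mathcal E=\{(X(\Om),Y(\Om)):\Om\text{ convex},\ |\Om|\le1\}
\]
were introduced by Lucardesi and Zucco \cite{LZ}. Let $\B$ be the centred ball of unit volume, and call $\mathbb V=(x_0,y_0)=(X(\B),Y(\B))$ the vertex. By the inequalities of Faber--Krahn, Saint-Venant, P\'olya and Kohler-Jobin, every point of $\mathcal E$ satisfies
\begin{equation}\label{classical}
x\ge x_0,\qquad y\ge y_0,\qquad y\ge x,\qquad y\le y_0(x/x_0)^{(N+2)/2}.
\end{equation}
For $x\ge x_0$, let $L^-(x)$ and $L^+(x)$ be the least and the greatest $y$ with $(x,y)\in\mathcal D$, and let $\widehat L^-(x)$ be the least $y$ with $(x,y)\in\mathcal E$. Throughout, $j$ is the first positive zero of the Bessel function $J_\nu$, $\nu=N/2-1$.

Theorem 1.1 of \cite{LZ} states that $\mathcal D$ is closed and connected by arcs, and that its complement has a single unbounded component. For $N=2$ it also states that the maximal slope at $\mathbb V$ is $16/j^2$, and that the minimal slope lies between $0$ and $32/(j^2(j^2-2))$. Section 5 of that paper asks whether $\mathcal D$ is simply connected, whether $L^\pm$ are continuous, and whether the upper bound for the minimal slope is sharp. It also notes that the monotonicity of $L^+$ is unknown.

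There has been progress on related questions since. Buttazzo and Pratelli \cite{BP} studied the diagram without the convexity constraint. Bucur, Lamboley, Nahon and Prunier \cite{BLNP}, after a local result in \cite{BBG}, proved a reverse Kohler-Jobin inequality; it shows that the minimal slope is positive, but does not give its value. Deng \cite{De} for $N=2$, and Zhang and Zhou \cite{ZZ} for all $N$, obtained the sharp bounds $12x/\pi^2<y<2(N+1)(N+2)x/\pi^2$ on $\mathcal D$ (the first of these is credited in \cite{ZZ} to Colbrook for general $N$). To our knowledge the questions listed above have remained open. Our main result settles them in every dimension.

\begin{theorem}[The diagram $\mathcal D$]\label{thmD}
Let $N\ge2$.
\begin{itemize}
\item[1.] \emph{(Topology).} We have
\[
\mathcal D=\{(x,y):x\ge x_0,\ L^-(x)\le y\le L^+(x)\}.
\]
This set is homeomorphic to a closed quadrant, hence simply connected, and it is convex in both coordinate directions.
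\item[2.] \emph{(Boundary).} The functions $L^\pm$ are continuous and strictly increasing on $[x_0,\infty)$. On $(x_0,\infty)$ they are locally Lipschitz and $L^-<L^+$. Moreover, $L^-(x)/x^3$ is nonincreasing and $L^+(x)/x^{(N-2)/(N+2)}$ is strictly increasing.
\item[3.] \emph{(Tangents at the vertex).} The functions $L^\pm$ have right derivatives at $x_0$, equal to
\[
\gamma^+=\frac{N(N+2)^2}{2j^2},\qquad \gamma^-=\frac{N^2(N+2)^2}{2j^2(j^2-N)}.
\]
In particular $\gamma^-=32/(j^2(j^2-2))$ for $N=2$.
\end{itemize}
\end{theorem}

It is shown in \cite{LZ} that $\mathcal E$ is the region between $\widehat L^-$ and the Kohler-Jobin curve, and that $\widehat L^-=L^-$ on some closed unbounded set. We strengthen this as follows.

\begin{theorem}[The diagram $\mathcal E$]\label{thmE}
\leavevmode
\begin{itemize}
\item[1.] \emph{(Boundary).} If $N\ge4$, then $\widehat L^-=L^-$ everywhere, so that
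\[
\mathcal E=\{(x,y):x\ge x_0,\ L^-(x)\le y\le y_0(x/x_0)^{(N+2)/2}\}.
\]
\item[2.] \emph{(Tangent at the vertex).} For every $N\ge2$, the function $\widehat L^-$ is locally Lipschitz on $[x_0,\infty)$ and has right derivative $\gamma^-$ at $x_0$.
\end{itemize}
\end{theorem}

We do not know whether statement 1 holds for $N=2,3$.

Ftouhi and Lamboley \cite{FL} proved that the planar diagram of perimeter and $\lambda_1$ is the region between two graphs, and Fattah \cite{Fa} did the same for diameter and Cheeger constant in any dimension. We take two ideas from these works: properties of the boundary follow from the absence of local extrema, and holes can be excluded by a topological argument on Minkowski sums (see also \cite[\S5.2]{LZ}). There, one of the functionals is geometric and is easy to increase. Here we increase $\lambda_1$ by linear maps. Faifman and Polterovich \cite{FP} recently proved, by probabilistic methods, that $\lambda_1$ is log-convex along positive definite linear deformations of a convex set. We give an analytic proof of a quantitative form of their theorem, with the optimal constant $1/3$. This constant is the source of the exponent $3$ in Theorem \ref{thmD} and of the condition $N\ge4$ in Theorem \ref{thmE}.

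The slopes come from second order expansions at the ball, in the manner of Fuglede \cite{Fu}. Such expansions are known for $T$ under $C^{2,\alpha}$ perturbations \cite{BDV} and for $\lambda_1$ under $C^{1,\alpha}$ perturbations \cite{Pr}. In the latter paper, Prunier finds a slope of the perimeter--eigenvalue diagram by using the regularizing effect of the perimeter. No such effect is available here, so we prove the expansions directly for Lipschitz perturbations.

Section \ref{sec2} collects the deformations and expansions that we use; two of its proofs are deferred to the Appendix (Section \ref{sec6}). Theorem \ref{thmD} is proved in Section \ref{sec3}: statement 2 in Propositions \ref{cont}--\ref{gap}, statement 3 in Proposition \ref{slopes}, and statement 1 in Proposition \ref{top}. Theorem \ref{thmE} is proved in Section \ref{sec4}, and Section \ref{sec5} lists what remains open.

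\section{Preliminaries}\label{sec2}

Let $\mathcal K$ be the class of nonempty bounded open convex subsets of $\R^N$, and let $\A$ consist of those with unit volume. Points of $\R^N$ are denoted by $z$, and $B_r$ is the centred ball of radius $r$. For $\Om\in\mathcal K$, we write $\varphi=\varphi_\Om$ for the positive first eigenfunction with $\int\varphi^2=1$, and $w=w_\Om\in H^1_0(\Om)$ for the solution of $-\Delta w=1$. Both are real analytic in $\Om$, vanish continuously on $\partial\Om$, and are extended by zero. Both are log-concave: see \cite{BL} for $\varphi$, and \cite{Ke} for the concavity of $\sqrt w$.

\subsection{Hausdorff metric}
We equip $\mathcal K$ with the Hausdorff distance $d_H$ between closures. The following facts are standard; see \cite{HP} and \cite[Lemma 2.1]{LZ}.
\begin{itemize}
\item[(H1)] If $B_r\subset\Om,\Om'\subset B_R$, then $\Om'\subset(1+d_H(\Om,\Om')/r)\Om$. By monotonicity and homogeneity, the volume, $X$ and $Y$ are therefore Lipschitz on such sets, and continuous on $\mathcal K$.
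\item[(H2)] For each $C$, the sets $\Om\in\A$ with barycentre $0$ and $X(\Om)\le C$ form a compact family. For $C=x_0$ this family is $\{\B\}$.
\item[(H3)] If $\Om_n\to\Om$ in $\mathcal K$, then $\varphi_{\Om_n}\to\varphi_\Om$ in $H^1(\R^N)$ and in $C^1_{\rm loc}(\Om)$.
\end{itemize}

\subsection{Three continuous paths}
The first path is the normalized Minkowski combination of $\Om_0,\Om_1\in\A$,
\[
[\Om_0,\Om_1]_t=\frac{(1-t)\Om_0+t\Om_1}{|(1-t)\Om_0+t\Om_1|^{1/N}}\in\A,\qquad 0\le t\le1 .
\]
It is jointly continuous in $(\Om_0,\Om_1,t)$. The denominator is at least $1$ by the Brunn--Minkowski inequality.

The second path is the continuous Steiner symmetrization in a direction $e$. Choose coordinates $z=(z',z_N)$ with $e=e_N$, and write $\Om=\{-b(z')<z_N<a(z')\}$, where $a,b$ are concave on the projection of $\Om$. For $0\le t\le1/2$ let
\[
S^e_t\Om=\{-(1-t)b(z')-ta(z')<z_N<(1-t)a(z')+tb(z')\}.
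\]
This set is convex with volume $|\Om|$, and $S^e_{1/2}\Om$ is the Steiner symmetral. If $B_r\subset\Om\subset B_R$, the same inclusions hold for $S^e_t\Om$, and $d_H(S^e_t\Om,S^e_s\Om)\le2R|t-s|$. The monotonicity of $X$ and $Y$ on this path is classical \cite{PS,Br}. We need the following strict and locally uniform version.

\begin{lemma}\label{steiner}
For each direction $e$ there is a lower semicontinuous function $\delta_e:\mathcal K\to[0,\infty)$ such that
\[
X(S^e_t\Om)\le X(\Om)-t\,\delta_e(\Om),\qquad 0\le t\le1/2 .
\]
If $\Om$ is not a ball, there is $e$ such that $\delta_e(\Om)>0$ and $Y(S^e_t\Om)<Y(\Om)$ for $0<t\le1/2$.
\end{lemma}

\begin{proof}
We may assume $0\in\Om$. Let $u$ be $\varphi$ or $w$. The open convex set $\{(z,\tau):\log u(z)>\tau\}$ has the form
\[
\{(z',\tau)\in\Pi,\ -\beta(z',\tau)<z_N<\alpha(z',\tau)\},
\]
with $\Pi$ open and convex and $\alpha,\beta$ concave. By concavity of $\log u$, the derivative $\partial_Nu$ does not vanish at the endpoints of these intervals. Hence $\alpha,\beta$ are smooth, and $\partial_\tau\alpha,\partial_\tau\beta<0$.

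Replacing $\alpha,\beta$ by $\alpha_t=(1-t)\alpha+t\beta$ and $\beta_t=(1-t)\beta+t\alpha$ defines a function $u_t$ on $S^e_t\Om$. It is log-concave, hence locally Lipschitz, and it is equimeasurable with $u$. It tends to $0$ at the boundary, because $\{u>c\}\subset\theta\Om$ with $\theta<1$ implies $\{u_t>c\}\subset\theta S^e_t\Om$. By analyticity, $u$ has a single maximum point on each chord parallel to $e$, and then so does $u_t$. Taking $\tau=\log u_t$ as variable on each side of that point, we find
\[
D(t):=\int|\nabla u_t|^2=\int_\Pi e^{2\tau}\big[\Psi(\nabla\alpha_t)+\Psi(\nabla\beta_t)\big]\,dz'd\tau,\qquad \Psi(p,q)=\frac{1+|p|^2}{|q|}.
\]
The function $\Psi$ is strictly convex on $\R^{N-1}\times(-\infty,0)$. Thus $D(t)\le D(0)-t\delta$ on $[0,1/2]$, where
\[
\delta=2\int_\Pi e^{2\tau}\Big[\Psi(\nabla\alpha)+\Psi(\nabla\beta)-2\Psi\Big(\frac{\nabla\alpha+\nabla\beta}2\Big)\Big]\,dz'd\tau
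\]
has a nonnegative integrand. If $\delta=0$, then $\alpha-\beta$ is constant, and $\Om$ is symmetric about a hyperplane orthogonal to $e$. Only balls have this symmetry for every $e$.

Let $\delta_e(\Om)$ be the value of $\delta$ for $u=\varphi$. The stated inequalities follow by using $u_t\in H^1_0(S^e_t\Om)$ as a test function. If $\Om_n\to\Om$, then by (H3) the corresponding gradients $\nabla\alpha_n,\nabla\beta_n$ converge at every point of $\Pi$. Fatou's lemma gives the lower semicontinuity.
\end{proof}

The third path is $t\mapsto e^{-tA/2}\Om$, where $A$ is a symmetric matrix with zero trace. It preserves convexity and volume. Put
\[
\xi_A(t)=\log X(e^{-tA/2}\Om),\qquad \eta_A(t)=\log Y(e^{-tA/2}\Om),
\]
and introduce the positive definite matrices of trace one
\[
P=\frac1{\lambda_1(\Om)}\int_\Om\nabla\varphi\otimes\nabla\varphi,\qquad Q=\frac1{T(\Om)}\int_\Om\nabla w\otimes\nabla w .
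\]
Let $V_P(A)=\tr(A^2P)-(\tr AP)^2$, and define $V_Q$ likewise. Since $V_P(A)=\tr\big((A-\tr(AP)I)^2P\big)$, it is positive for $A\ne0$. We fix an orthonormal basis $(A_i)$ of the trace-free symmetric matrices. By rotation invariance,
\begin{equation}\label{cN}
\sum_iA_i^2=c_NI,\qquad c_N=\frac{(N-1)(N+2)}{2N}.
\end{equation}

\begin{proposition}\label{linear}
For $\Om\in\mathcal K$, the functions $\xi_A,\eta_A$ are smooth, with $\xi_A'(0)=\tr AP$ and $\eta_A'(0)=\tr AQ$. Moreover,
\begin{gather}
\tfrac13V_P(A)\le\xi_A''(0)\le V_P(A),\label{xi}\\
\eta_A''(0)\le V_Q(A),\qquad \sum_i\eta_{A_i}''(0)>\frac{N-2}{N+2}\,c_N.\label{eta}
\end{gather}
\end{proposition}

The proof is in the Appendix. Applying \eqref{xi} to each set of the path shows that $\xi_A$ is strictly convex on $\R$ when $A\neq0$.

\subsection{Expansions near the ball}
Let $B=B_1$ and $\mathbb S=\partial B$. For a Lipschitz function $h$ on $\mathbb S$, let $\Om_h=\{r\theta:\theta\in\mathbb S,\ 0\le r<1+h(\theta)\}$. Denote by $h_k$ the component of $h$ in the spherical harmonics of degree $k$, by $\|\cdot\|$ the norm of $L^2(\mathbb S)$, and set $\|h\|_{1/2}^2=\sum_k(1+k)\|h_k\|^2$. For $k\ge1$ put
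\[
\rho_k=\frac{jJ_{\nu+k+1}(j)}{J_{\nu+k}(j)},\qquad \ell_k=k+N-1-\rho_k .
\]

\begin{lemma}\label{bessel}
We have $\ell_1=0$ and $\ell_2=j^2/N-1$. The sequence $\ell_k/(k-1)$, $k\ge2$, is strictly decreasing and tends to $1$.
\end{lemma}

For $N=2$ this monotonicity was observed numerically in \cite{LZ}.

\begin{proof}
The three-term recurrence for Bessel functions and $J_\nu(j)=0$ give
\[
\rho_1=N,\qquad j^2/\rho_k+\rho_{k+1}=N+2k,
\]
and hence the values of $\ell_1,\ell_2$. We also have $\rho_k=\sum_n2j^2/(j_{\nu+k,n}^2-j^2)$, where the zeros $j_{\mu,n}$ of $J_\mu$ increase strictly with $\mu$ \cite[Ch.~XV]{Wa}. So $\rho_k$ is positive and strictly decreasing, and by the recurrence it tends to $0$.

Set $d_k=\rho_k-\rho_{k+1}\in(0,N)$ and $p_k=\rho_k\rho_{k+1}/j^2$. Subtracting two consecutive recurrences gives $d_k=p_k(2+d_{k+1})$. Since $p_k$ decreases strictly to $0$, iteration shows that $d_k=2\sum_{n\ge0}p_k\cdots p_{k+n}$ and that $d_k$ decreases strictly. Finally,
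\[
\frac{\ell_k}{k-1}=1+\frac{N-\rho_k}{k-1}=1+\frac{d_1+\dots+d_{k-1}}{k-1}.\qedhere
\]
\end{proof}

\begin{proposition}\label{expansion}
Suppose that $|\Om_h|=|B|$ and that $\e=\|h\|_{W^{1,\infty}}$ is small enough. Then, with constants depending only on $N$,
\begin{align}
\frac{X(\Om_h)}{X(B)}-1&=\frac2{|\mathbb S|}\sum_{k\ge2}\ell_k\|h_k\|^2+O(\e\|h\|_{1/2}^2),\label{expX}\\
\frac{Y(\Om_h)}{Y(B)}-1&=\frac{N+2}{|\mathbb S|}\sum_{k\ge2}(k-1)\|h_k\|^2+O(\e\|h\|_{1/2}^2).\label{expY}
\end{align}
\end{proposition}

This proof is also in the Appendix.

\section{The diagram $\mathcal D$}\label{sec3}

\subsection{Upper and lower boundaries}
Stretching $\B$ along one axis at constant volume shows that every $x>x_0$ is the eigenvalue of a prolate spheroid in $\A$. By (H1) and (H2), the values $L^\pm(x)$ are thus well defined and attained. A set attaining one of them is called optimal for it.

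\begin{proposition}\label{cont}
The functions $L^\pm$ are continuous on $[x_0,\infty)$.
\end{proposition}

\begin{proof}
By (H1) and (H2), $L^+$ is upper semicontinuous and $L^-$ is lower semicontinuous. For the opposite semicontinuities it suffices to prove the following: if $\Om\in\A$ and $x_n\to x=X(\Om)$ with $x_n\ge x_0$, then there are $\Om_n\to\Om$ in $\A$ with $X(\Om_n)=x_n$ for large $n$.

Fix $A\ne0$. By strict convexity of $\xi_A$, after replacing $A$ by $-A$ if necessary, we have $X(e^{-tA/2}\Om)>x$ for all $t>0$. If $x>x_0$, Lemma \ref{steiner} gives a direction with $X(S^e_t\Om)<x$ for all $t\in(0,1/2]$. The intermediate value theorem on short initial pieces of these two paths provides $\Om_n$.
\end{proof}

\begin{proposition}\label{mono}
Let $\sigma=(N-2)/(N+2)$. The functions $L^+(x)/x^\sigma$, $L^+(x)$ and $L^-(x)$ are strictly increasing, and $L^-(x)/x^3$ is nonincreasing.
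\end{proposition}

\begin{proof}
Suppose that $L^-(x)/x^s$ has a local minimum at $x$, relative to $[x_0,\infty)$. Since $X$ is continuous and $Y\ge L^-(X)$, every set optimal for $L^-(x)$ is then a local minimizer of $Y/X^s$ in $\A$. The same holds for $L^+$ and local maxima. Below, $\xi_i=\xi_{A_i}$, $\eta_i=\eta_{A_i}$, and derivatives are taken at $0$.

By \eqref{cN} and \eqref{xi}, $\sum_i\xi_i''\le c_N$. So \eqref{eta} gives $\sum_i(\eta_i''-\sigma\xi_i'')>0$ at every set, and $Y/X^\sigma$ has no local maximizer in $\A$. Therefore the maximum of $L^+(x)/x^\sigma$ on any interval $[x_0,x_1]$ is attained only at $x_1$. This means that the function is strictly increasing. Since $\sigma\ge0$, so is $L^+$.

Let $s>3$, and suppose that $Y/X^s$ has a local minimizer in $\A$. There $\eta_i'=s\xi_i'$ for all $i$, so Proposition \ref{linear} yields
\[
\sum_i\eta_i''\le c_N-s^2\sum_i(\xi_i')^2\le c_N-\sum_i(\xi_i')^2=\sum_iV_P(A_i)\le3\sum_i\xi_i''<s\sum_i\xi_i''.
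\]
This contradicts minimality. As before, it follows that $L^-(x)/x^s$ is strictly decreasing. We then let $s\downarrow3$.

Finally, $L^-(x)\ge x$ by \eqref{classical}, so $L^-$ attains its minimum on each half-line $[x_1,\infty)$. A minimum point $x>x_1$ would give a local minimizer of $Y$ in $\A$ which is not a ball, against Lemma \ref{steiner}. Hence $L^-$ is strictly increasing.
\end{proof}

\begin{proposition}\label{lip}
$L^-$ is locally Lipschitz on $[x_0,\infty)$, and $L^+$ is locally Lipschitz on $(x_0,\infty)$.
\end{proposition}

\begin{proof}
For $x'<x$, Proposition \ref{mono} gives $0\le L^-(x)-L^-(x')\le L^-(x')\big((x/x')^3-1\big)$. This proves the first claim.

Let $J\subset(x_0,\infty)$ be a compact interval. The sets $\Om\in\A$ with barycentre $0$ and $X(\Om)\in J$ form a compact family containing no ball. On it, $\sup_e\delta_e$ is positive and lower semicontinuous, so it exceeds some $c>0$. By (H1), we also have $|Y(S^e_t\Om)-Y(\Om)|\le Ct$ uniformly on the family.

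Take $x'<x$ in $J$ with $x-x'\le c/2$, a set $\Om$ of the family optimal for $L^+(x)$, and $e$ with $\delta_e(\Om)>c$. There is $t\le(x-x')/c$ with $X(S^e_t\Om)=x'$. Hence
\[
L^+(x)\ge L^+(x')\ge Y(S^e_t\Om)\ge L^+(x)-C(x-x')/c.\qedhere
\]
\end{proof}

\begin{proposition}\label{gap}
For every $x>x_0$ we have $L^-(x)<L^+(x)$.
\end{proposition}

\begin{proof}
Let $E\in\A$ be a prolate spheroid with $X(E)=x$; it is not a ball. Under a smooth deformation with normal velocity $v$, the first variations of $|\cdot|$, $\lambda_1$ and $T$ are \cite[Ch.~5]{HP}
\[
\int_{\partial E}v,\qquad-\int_{\partial E}|\nabla\varphi|^2v,\qquad\int_{\partial E}|\nabla w|^2v .
\]
Small smooth deformations of $E$ are convex. If $1$, $|\nabla\varphi|^2$, $|\nabla w|^2$ are linearly independent on $\partial E$, the inverse function theorem, applied to a three-parameter family of deformations, shows that $(x,Y(E))$ is an interior point of $\mathcal D$. It remains to prove this independence.

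Let $2d>0$ be the focal distance. We use the spheroidal coordinates
\[
z_N=d\,st,\qquad|z'|=d\sqrt{(s^2-1)(1-t^2)},\qquad s\ge1,\ |t|\le1,
\]
in which $E=\{s<s_0\}$. On functions of $(s,t)$, the form $\int_E(|\nabla u|^2-xu^2)$ is a positive multiple of
\[
\iint\big[(s^2-1)u_s^2+(1-t^2)u_t^2-xd^2(s^2-t^2)u^2\big]\,\big[(s^2-1)(1-t^2)\big]^{(N-3)/2}\,ds\,dt .
\]
The variables separate. Thus $\varphi=R(s)\Theta(t)$, where $\Theta>0$ solves, for some constant $\mu$,
\begin{equation}\label{ode}
(1-t^2)\Theta''-(N-1)t\Theta'+(\mu-xd^2t^2)\Theta=0\quad\text{in }(-1,1).
\end{equation}
The function $w$ is a multiple of the quadratic polynomial defining $E$. On $\partial E$ we therefore have, with constants $C_1,C_2>0$,
\[
|\nabla w|^2=C_1(s_0^2-t^2),\qquad|\nabla\varphi|^2=C_2\frac{\Theta(t)^2}{s_0^2-t^2}.
\]
Since $1$ and $|\nabla w|^2$ are independent, a linear dependence would make $\Theta^2$ a polynomial. Then $\Theta'/\Theta$ and $\Theta''/\Theta$ would be rational functions, of order $O(t^{-1})$ and $O(t^{-2})$ at infinity. Equation \eqref{ode}, divided by $\Theta$, would be an identity between rational functions in which $xd^2t^2$ is the only term unbounded at infinity. This is impossible.
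\end{proof}

\subsection{Slopes at the vertex $\mathbb V$}
Since $\lambda_1(B)=j^2$ and $T(B)=|B|/(N(N+2))$, the constants of Theorem \ref{thmD} can be written as
\[
\gamma^+=\frac{N+2}2\,\frac{y_0}{x_0},\qquad\gamma^-=\frac{\gamma^+}{\ell_2}.
\]

\begin{proposition}\label{slopes}
We have $\displaystyle\lim_{x\downarrow x_0}\frac{L^\pm(x)-y_0}{x-x_0}=\gamma^\pm$.
\end{proposition}

\begin{proof}
Consider sets $\Om\in\A$ with barycentre $0$ and $X(\Om)\downarrow x_0$. By (H2) they converge to $\B$. After a fixed dilation they are sets $\Om_h$ with $|\Om_h|=|B|$ and $\|h\|_\infty\to0$. Convexity gives $\|\nabla h\|_\infty\le C\|h\|_\infty^{1/2}$, because every supporting hyperplane stays outside $B_{1-\|h\|_\infty}$ (see \cite{Fu}). Hence $\e=\|h\|_{W^{1,\infty}}\to0$.

The conditions $\int_{\mathbb S}(1+h)^N=|\mathbb S|$ and $\int_{\mathbb S}(1+h)^{N+1}\theta=0$ imply $\|h_0\|+\|h_1\|\le C\|h\|^2$. For small $\e$ it follows that $\|h\|_{1/2}^2\le C\sum_{k\ge2}(k-1)\|h_k\|^2$. So the remainders in Proposition \ref{expansion} are negligible with respect to both main terms, and
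\begin{equation}\label{ratio}
\frac{Y(\Om)-y_0}{X(\Om)-x_0}=\gamma^+\,\frac{\sum_{k\ge2}(k-1)\|h_k\|^2}{\sum_{k\ge2}\ell_k\|h_k\|^2}+O(\e).
\end{equation}
By Lemma \ref{bessel}, the first term on the right lies in $[\gamma^-,\gamma^+]$. All limit points of the difference quotients of $L^\pm$ therefore lie in this interval.

Now let $g\ne0$ be a spherical harmonic of degree $k\ge2$. For small $t>0$ the set $\Om_{tg}$ is convex. Its dilate with volume $|B|$ is $\Om_h$, where $h=tg+O(t^2)$ in $C^1$. By Proposition \ref{expansion}, these sets give a continuous curve in $\mathcal D$ which leaves $\mathbb V$ to the right with slope $\gamma^+(k-1)/\ell_k$. The choice $k=2$ shows that the upper limit of the quotient for $L^-$ is at most $\gamma^-$. Letting $k\to\infty$ shows that the lower limit of the quotient for $L^+$ is at least $\gamma^+$.
\end{proof}

\subsection{Topology of the diagram}

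\begin{proposition}\label{top}
Statement 1 of Theorem \ref{thmD} holds.
\end{proposition}

\begin{proof}
Let $x>x_0$ and $L^-(x)\le y\le L^+(x)$. Let $\Om_0$ and $\Om_1$ be optimal for $L^-(x)$ and $L^+(x)$, respectively. Exchanging the first two coordinates in either set if necessary, we may assume that both satisfy $P_{11}\ge P_{22}$.

\emph{Step 1: there is a path $\Om^-(s)$, $0\le s\le1$, from $\Om_0$ to $\Om_1$ in $\A\cap\{X\le x\}$.} Finitely many Steiner symmetrizations bring $\Om_i$ arbitrarily close to $\B$ \cite[\S10.3]{Sc}. By Lemma \ref{steiner}, they can be performed continuously within $\{X\le x\}$. Once the set is close enough to $\B$, its Minkowski path to $\B$ lies in $\{X<x\}$. Thus both sets are joined to $\B$.

\emph{Step 2: there is a path $\Om^+(s)$, $0\le s\le 1$, from $\Om_0$ to $\Om_1$ in $\A\cap\{X\ge x\}$.} Let $A=\operatorname{diag}(1,-1,0,\dots,0)$. For both sets, $\xi_A'(0)=P_{11}-P_{22}\ge0$. By convexity of $\xi_A$, we have $X(e^{-tA/2}\Om_i)\ge x$ for all $t\ge0$. For large $t$, both deformed sets lie in the slab $\{|z_1|<\pi/(2\sqrt x)\}$. So does the Minkowski path between them, since its denominator is at least $1$. Every bounded open subset of this slab has $X\ge x$.

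\emph{Step 3: conclusion.} The map $K(s,t)=[\Om^-(s),\Om^+(s)]_t$ is continuous from $[0,1]^2$ to $\A$, with $K(0,t)=\Om_0$ and $K(1,t)=\Om_1$. Hence
\[
Y(K(0,t))\le y\le Y(K(1,t)),\qquad X(K(s,0))\le x\le X(K(s,1)).
\]
By the Poincar\'e--Miranda theorem, some $K(s,t)$ has $X=x$ and $Y=y$. So $\mathcal D$ is the region between the two graphs.

The functions $L^\pm$ are continuous and agree only at $x_0$. Mapping vertical segments affinely thus gives a homeomorphism of $\mathcal D$ onto the sector $\{0\le y\le x-x_0\}$, and hence onto a quadrant. Horizontal sections are intervals because $L^\pm$ are increasing.
\end{proof}

\begin{remark}
Proposition \ref{cont} and Steps 1--3 use only that $Y$ is continuous on $\A$ and invariant under isometries. For any such functional $F$, the diagram of $(\lambda_1,F)$ on $\A$ is therefore the region between two continuous graphs. For the perimeter, this extends to all dimensions the simple connectedness proved in the plane in \cite{FL}.
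\end{remark}

\section{The diagram $\mathcal E$}\label{sec4}

\begin{proof}[Proof of Theorem \ref{thmE}]
Let $\kappa=(N+2)/2$. By homogeneity, $\mathcal E$ consists of the points $(tx',t^\kappa y')$ with $(x',y')\in\mathcal D$ and $t\ge1$. Hence
\begin{equation}\label{hatL}
\widehat L^-(x)=\min_{x_0\le x'\le x}L^-(x')\,(x/x')^\kappa .
\end{equation}
The expression being minimized is continuous in $x'$ and equals $y_0(x/x_0)^\kappa$ at $x'=x_0$. With \eqref{classical}, this recovers the fact that the section of $\mathcal E$ at $x$ is $[\widehat L^-(x),y_0(x/x_0)^\kappa]$. If $N\ge4$, then $\kappa\ge3$, and Proposition \ref{mono} shows that the minimum is attained at $x'=x$. This proves statement 1.

For any $N$, the function $\widehat L^-(x)/x^\kappa$ is the running minimum of a locally Lipschitz function, so it is locally Lipschitz. By Proposition \ref{slopes}, uniformly for $x'\in[x_0,x]$,
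\[
L^-(x')(x/x')^\kappa=y_0+\gamma^-(x'-x_0)+\gamma^+(x-x')+o(x-x_0).
\]
Since $\gamma^-<\gamma^+$, the minimum in \eqref{hatL} is $y_0+\gamma^-(x-x_0)+o(x-x_0)$.
\end{proof}

\section{Open problems}\label{sec5}

\noindent\textbf{Open problem 1:} decide whether $\widehat L^-=L^-$ for $N=2,3$.

By \eqref{hatL}, this amounts to replacing the exponent $3$ in Theorem \ref{thmD} by $2$ and $5/2$, respectively. It cannot be done by improving the constant in \eqref{xi}, which is optimal (Remark \ref{sharp}).

\medskip
\noindent\textbf{Open problem 2:} decide whether $L^\pm$ have corners.

This is probably tied to the description of the optimal sets, a problem of \cite{LZ} which we have not addressed.

\section{Appendix}\label{sec6}

\begin{proof}[Proof of Proposition \ref{linear}]
After a change of variables, $X(e^{-tA/2}\Om)$ and $T(e^{-tA/2}\Om)$ are the first eigenvalue and the torsional rigidity of the form $\int_\Om e^{tA}\nabla u\cdot\nabla u$ on the fixed space $H^1_0(\Om)$. The form is analytic in $t$ and the eigenvalue is simple, so both quantities are smooth in $t$.

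\emph{Step 1: the torsion.} Let $\dot w\in H^1_0(\Om)$ be the derivative at $t=0$ of the solution of $-\dv(e^{tA}\nabla w_t)=1$. Then $-\nabla\dot w$ is the orthogonal projection of $A\nabla w$ onto $\nabla H^1_0(\Om)$ in $L^2(\R^N;\R^N)$. At $t=0$,
\[
T'=-\int A\nabla w\cdot\nabla w,\qquad T''=-\int|A\nabla w|^2+2\int|\nabla\dot w|^2 .
\]
Therefore $\eta_A'(0)=\tr AQ$ and
\begin{equation}\label{eta2}
\eta_A''(0)=\tr(A^2Q)+(\tr AQ)^2-\frac2T\int|\nabla\dot w|^2 .
\end{equation}
Projecting only onto $\nabla w$ gives $\int|\nabla\dot w|^2\ge T(\tr AQ)^2$, and so $\eta_A''(0)\le V_Q(A)$.

The projection of $A\nabla w$ onto the larger space of all curl-free fields is $\nabla f_A$, where $f_A\in H^1(\R^N)$ has Fourier transform
\[
\widehat f_A(\zeta)=\frac{A\zeta\cdot\zeta}{|\zeta|^2}\,\widehat w(\zeta).
\]
For $A\ne0$ this has no limit at $\zeta=0$, since $\widehat w(0)\ne0$. Thus $f_A$ does not have compact support, and $\int|\nabla\dot w|^2<\int|\nabla f_A|^2$. For a unit vector $\theta$ we have $\sum_i(A_i\theta\cdot\theta)^2=|\theta\otimes\theta-I/N|^2=1-1/N$. By Plancherel's theorem, $\sum_i\int|\nabla f_{A_i}|^2=(1-1/N)T$. Summing \eqref{eta2} over the basis, we obtain
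\[
\sum_i\eta_{A_i}''(0)>c_N-\frac{2(N-1)}N=\frac{N-2}{N+2}\,c_N .
\]

\emph{Step 2: the eigenvalue.} Let $(\lambda_k,\varphi_k)$ be the orthonormal Dirichlet eigenpairs of $\Om$, and $a_k=-\int A\nabla\varphi\cdot\nabla\varphi_k$. Second order perturbation theory gives
\[
\xi_A'(0)=\tr AP,\qquad\xi_A''(0)=V_P(A)-\frac{2\Sigma}{\lambda_1},\qquad\Sigma=\sum_{k\ge2}\frac{a_k^2}{\lambda_k-\lambda_1}.
\]
This proves the upper bound in \eqref{xi}. We claim that, if $\partial\Om$ is smooth, then for every symmetric $A$
\begin{equation}\label{key}
\Sigma\le\frac13\int_\Om|A\nabla\varphi|^2 .
\end{equation}
Replacing $A$ by $A-\tr(AP)I$ does not change $\Sigma$. So \eqref{key} gives $\Sigma\le\lambda_1V_P(A)/3$, which is the lower bound in \eqref{xi}.

For a general $\Om\in\mathcal K$, let $P(t)$ be the matrix $P$ of $e^{-tA/2}\Om$. The inequality
\[
\tr AP(t)-\tr AP(0)\ge\frac13\int_0^tV_{P(s)}(A)\,ds,\qquad t>0,
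\]
holds for smooth convex sets, and passes to the limit by (H3). Dividing by $t$ and letting $t\downarrow0$ gives \eqref{xi}.

\emph{Step 3: proof of \eqref{key}.} We use a duality argument of the kind found in \cite{CFM}, with Bochner's formula iterated once more, as in \cite{Le}. Set
\[
\LL m=\varphi^{-2}\dv(\varphi^2\nabla m),\qquad H=-D^2\log\varphi\ge0,\qquad G=\varphi^2H=\nabla\varphi\otimes\nabla\varphi-\varphi D^2\varphi .
\]
The operator $\LL$ acts componentwise on vectors and matrices. We have
\begin{equation}\label{comm}
\nabla\LL m=\LL\nabla m-2H\nabla m,\qquad\LL H=2H^2 .
\end{equation}
The second identity follows by differentiating $\Delta\log\varphi+|\nabla\log\varphi|^2=-\lambda_1$ twice. The first one gives Bochner's formula: for $m\in C^\infty(\overline\Om)$,
\begin{equation}\label{bochner}
\int\varphi^2(\LL m)^2=\int\varphi^2|D^2m|^2+2\int G\nabla m\cdot\nabla m .
\end{equation}
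There are no boundary terms, because $\varphi^2$ and $\varphi^2\LL m$ vanish on $\partial\Om$.

Fix $n\ge2$, let $\Sigma_n$ be the sum of the terms of $\Sigma$ with $k\le n$, and define
\[
g=\sum_{k=2}^n\frac{a_k}{(\lambda_k-\lambda_1)^2}\frac{\varphi_k}\varphi,\qquad u=-\LL g=\sum_{k=2}^n\frac{a_k}{\lambda_k-\lambda_1}\frac{\varphi_k}\varphi,\qquad f=\tr(AD^2\varphi).
\]
By boundary regularity and Hopf's lemma, $g,u\in C^\infty(\overline\Om)$. Since $a_k=\int f\varphi_k$,
\begin{equation}\label{Sn}
\Sigma_n=\int\varphi^2|\nabla u|^2=\int u\varphi f .
\end{equation}
Let $M=D^2g$ and $\mathcal I=\int\tr(MGM)$. The fields
\[
Z=\varphi\LL\nabla g,\qquad W=\varphi H\nabla g=-\tfrac12(u+\Delta g)\nabla\varphi-D^2\varphi\,\nabla g
\]
are smooth on $\overline\Om$, and $\varphi\nabla u=2W-Z$ by \eqref{comm}. Applying \eqref{bochner} to each derivative $g_i=\partial_ig$ gives
\[
\int|Z|^2\ge2\mathcal I .
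\]

Next, summing over repeated indices, consider
\[
U=\varphi^2\big[g_ig_l\nabla H_{il}-H_{il}\nabla(g_ig_l)\big]=\varphi\nabla\beta-\beta\nabla\varphi-4\varphi MW,\qquad\beta=W\cdot\nabla g .
\]
This field is smooth on $\overline\Om$. Since $H\geq0$, we have $\beta\ge0$, so its outward flux $\int_{\partial\Om}\beta|\nabla\varphi|$ is nonnegative. By \eqref{comm},
\[
\dv U=\varphi^2\big[g_ig_l\LL H_{il}-H_{il}\LL(g_ig_l)\big]=2|W|^2-2W\cdot Z-2\tr(MGM).
\]
Hence $\int(|W|^2-W\cdot Z)\ge\mathcal I$, and
\begin{equation}\label{six}
\Sigma_n=\int|2W-Z|^2=\int|Z|^2+4\int(|W|^2-W\cdot Z)\ge6\mathcal I .
\end{equation}

Finally, the symmetry of $A$ gives $\partial_i(A_{il}G_{lk})=f\partial_k\varphi-\varphi\partial_kf$. Therefore
\[
\dv(\varphi f\nabla g+AG\nabla g)=-u\varphi f+\tr(AGM).
\]
The field on the left equals $\varphi(f\nabla g+AW)$ and vanishes on $\partial\Om$. By \eqref{Sn}, it follows that $\Sigma_n=\int\tr(AGM)$. Now $G\ge0$ and $\int G=2\int\nabla\varphi\otimes\nabla\varphi$. The Cauchy--Schwarz inequality and \eqref{six} yield
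\[
\Sigma_n^2\le\mathcal I\int\tr(AGA)\le\frac{\Sigma_n}3\int|A\nabla\varphi|^2 .
\]
Letting $n\to\infty$ proves \eqref{key}.
\end{proof}

\begin{remark}\label{sharp}
The constant $1/3$ in \eqref{xi} is optimal. Adding a multiple of $I$ to $A$ changes neither $\xi_A''$ nor $V_P(A)$, so we may take $A=e_1\otimes e_1$. Then $V_P(A)=\xi_A'(1-\xi_A')$ along the path. If \eqref{xi} held with a constant $\theta$, we would get $\xi_A'(t)=O(e^{\theta t})$, and so $\xi_A(t)-\xi_A(-\infty)=O(e^{\theta t})$, as $t\to-\infty$.

For the rhombus $\{|z_1|+2|z_2|<1\}$, the eigenvalue $e^{\xi_A(t)}$ tends to $\pi^2$. By the Poincar\'e inequality on vertical chords, it is at least the first eigenvalue of $-e^t\partial_1^2+\pi^2(1+2|z_1|)$ on $\R$, which is $\pi^2+ce^{t/3}$ with $c>0$. Thus $\theta\le1/3$. For $N\ge3$, take the product of the rhombus with a cube.
\end{remark}

\begin{proof}[Proof of Proposition \ref{expansion}]
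We write $\mathcal R$ for any term that is $O(\e\|h\|_{1/2}^2)$. The volume constraint gives
\begin{equation}\label{vol}
\int_{\mathbb S}h=-\frac{N-1}2\|h\|^2+O(\e\|h\|^2),\qquad\|h_0\|\le C\e\|h\| .
\end{equation}
The map $\Phi(z)=(1+h(z/|z|))z$ is bi-Lipschitz from $B$ onto $\Om_h$, with $D\Phi=I+O(\e)$. Writing $\tilde v=v\circ\Phi$, we have
\begin{equation}\label{pull}
\int_{\Om_h}|\nabla v|^2=(1+O(\e))\int_B|\nabla\tilde v|^2,\qquad\int_{\Om_h}v^2=(1+O(\e))\int_B\tilde v^2 .
\end{equation}
Let $f$ be a fixed smooth radial function on $\R^N$ with $f(1)=0$. The trace of $\tilde f$ is $b=f(1+h)$. The function $s\mapsto f(1+s)-f'(1)s$ vanishes at $0$ and is $C\e$-Lipschitz on $[-\e,\e]$. The Gagliardo form of the $H^{1/2}$ norm then shows that
\begin{equation}\label{trace}
\|b-f'(1)h\|_{1/2}\le C\e\|h\|_{1/2}.
\end{equation}

\emph{Step 1: the torsion.} Take $f=(1-|z|^2)/(2N)$. The function $v=f-w_{\Om_h}$ is harmonic in $\Om_h$, so
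\[
T(\Om_h)=\int_{\Om_h}|\nabla f|^2-\int_{\Om_h}|\nabla v|^2 .
\]
By \eqref{vol}, the first integral is
\[
\frac1{N^2(N+2)}\int_{\mathbb S}(1+h)^{N+2}=T(B)+\frac{\|h\|^2}{N^2}+\mathcal R .
\]
By Dirichlet's principle, \eqref{pull} and \eqref{trace}, the second one is
\[
(1+O(\e))\sum_kk\|b_k\|^2=\frac1{N^2}\sum_kk\|h_k\|^2+\mathcal R .
\]
Since $T(B)=|\mathbb S|/(N^2(N+2))$, this proves \eqref{expY}.

\emph{Step 2: the eigenvalue.} Now take $f=c|z|^{-\nu}J_\nu(j|z|)$, with $c>0$ such that $\int_Bf^2=1$. Then $\Delta f+j^2f=0$ in $\R^N$, and $f'(1)^2=2j^2/|\mathbb S|$ by Rellich's identity. Let $q_h(v)=\int_{\Om_h}(|\nabla v|^2-j^2v^2)$, and let $q_0$ be the same form on $B$. The function $f$ is $q_h$-orthogonal to $H^1_0(\Om_h)$, so
\begin{equation}\label{split}
q_h(u)=q_h(f-u)-q_h(f),\qquad u\in H^1_0(\Om_h).
\end{equation}
Integrating along rays, and using $f''(1)=-(N-1)f'(1)$ and \eqref{vol}, we get
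\begin{equation}\label{qf}
q_h(f)=\int_{\mathbb S}(1+h)^{N-1}f(1+h)f'(1+h)=-(N-1)f'(1)^2\|h\|^2+\mathcal R .
\end{equation}

Since $b-b_0$ has zero mean, the Fredholm alternative gives a unique $v\in H^1(B)$ with trace $b-b_0$ such that $\Delta v+j^2v=0$ and $\int_Bvf=0$. It satisfies $\|v\|_{H^1}\le C\|h\|_{1/2}$. Explicitly,
\begin{equation}\label{qv}
v=\sum_{k\ge1}\frac{r^{-\nu}J_{\nu+k}(jr)}{J_{\nu+k}(j)}\,b_k,\qquad q_0(v)=\sum_{k\ge1}(k-\rho_k)\|b_k\|^2 .
\end{equation}
By \eqref{vol} and \eqref{trace}, $|b_0|\le C\e\|h\|_{1/2}$.

Let $\mathcal U$ be the set of $u\in H^1_0(\Om_h)$ with $\int_B\tilde uf=\int_B\tilde ff$. The last integral is $1+O(\e)$, so $\mathcal U$ contains a multiple of $\varphi_{\Om_h}$ and does not contain $0$. Hence
\[
X(\Om_h)-j^2=\min_{u\in\mathcal U}\frac{q_h(u)}{\int_{\Om_h}u^2}.
\]
Put $\chi=1-f\int_Bf$, which has trace $1$ and is orthogonal to $f$ in $L^2(B)$. The elements of $\mathcal U$ are parametrized by
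\[
\tilde f-\tilde u=v+b_0\chi+\psi,\qquad\psi\in H^1_0(B),\quad\int_B\psi f=0 .
\]
Here $v$ and $\psi$ are $q_0$-orthogonal. Also $q_0(\psi)\ge c_1\|\psi\|_{H^1}^2$ with $c_1>0$, since $\lambda_2(B)>j^2$. Set
\[
m=f'(1)^2\sum_{k\ge2}\ell_k\|h_k\|^2,\qquad\text{so that}\quad0\le m\le C\|h\|_{1/2}^2\le C\e^2 .
\]
From \eqref{pull}--\eqref{qv} and $\ell_1=0$ we obtain
\[
q_h(u)=m+q_0(\psi)+O(\e\|\psi\|_{H^1}^2)+\mathcal R .
\]
Moreover $\|\tilde u-(f-\psi)\|_{L^2(B)}\le C\e$, and therefore
\[
\int_{\Om_h}u^2=(1+O(\e))\big(1+\|\psi\|_{L^2}^2\big)\ge\frac12 .
\]
The choice $\psi=0$ gives $X(\Om_h)-j^2\le m+\mathcal R$. For arbitrary $\psi$ and small $\e$,
\[
q_h(u)-m\int_{\Om_h}u^2\ge(c_1-C\e)\|\psi\|_{H^1}^2-C\e\|h\|_{1/2}^2\ge-C\e\|h\|_{1/2}^2 .
\]
Thus $X(\Om_h)-j^2=m+\mathcal R$, which is \eqref{expX}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BL} H.~J. Brascamp, E.~H. Lieb, \emph{On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation}, J. Funct. Anal. 22 (1976).
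\bibitem{BDV} L. Brasco, G. De Philippis, B. Velichkov, \emph{Faber--Krahn inequalities in sharp quantitative form}, Duke Math. J. 164 (2015).
\bibitem{BBG} L. Briani, G. Buttazzo, S. Guarino Lo Bianco, \emph{On a reverse Kohler-Jobin inequality}, arXiv:2212.05375.
\bibitem{Br} F. Brock, \emph{Continuous Steiner-symmetrization}, Math. Nachr. 172 (1995).
\bibitem{BLNP} D. Bucur, J. Lamboley, M. Nahon, R. Prunier, \emph{Sharp quantitative stability of the Dirichlet spectrum near the ball}, arXiv:2304.10916.
\bibitem{BP} G. Buttazzo, A. Pratelli, \emph{An application of the continuous Steiner symmetrization to Blaschke--Santal\'o diagrams}, ESAIM Control Optim. Calc. Var. 27 (2021), no. 36.
\bibitem{CFM} D. Cordero-Erausquin, M. Fradelizi, B. Maurey, \emph{The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems}, J. Funct. Anal. 214 (2004).
\bibitem{De} Z. Deng, \emph{A proof of a conjecture on a P\'olya functional}, arXiv:2609.13221.
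\bibitem{FP} D. Faifman, I. Polterovich, \emph{The Faber--Krahn position of convex bodies and Gaussian measure inequalities}, arXiv:2607.21539.
\bibitem{Fa} Z. Fattah, \emph{Blaschke--Santal\'o diagram for the volume, the diameter, and the Cheeger constant}, arXiv:2609.00337.
\bibitem{FL} I. Ftouhi, J. Lamboley, \emph{Blaschke--Santal\'o diagram for volume, perimeter, and first Dirichlet eigenvalue}, SIAM J. Math. Anal. 53 (2021).
\bibitem{Fu} B. Fuglede, \emph{Stability in the isoperimetric problem for convex or nearly spherical domains in $\R^n$}, Trans. Amer. Math. Soc. 314 (1989).
\bibitem{HP} A. Henrot, M. Pierre, \emph{Shape Variation and Optimization}, EMS Tracts in Mathematics 28, 2018.
\bibitem{Ke} A.~U. Kennington, \emph{Power concavity and boundary value problems}, Indiana Univ. Math. J. 34 (1985).
\bibitem{Le} M. Ledoux, \emph{L'alg\`ebre de Lie des gradients it\'er\'es d'un g\'en\'erateur markovien}, Ann. Sci. \'Ecole Norm. Sup. 28 (1995).
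\bibitem{LZ} I. Lucardesi, D. Zucco, \emph{On Blaschke--Santal\'o diagrams for the torsional rigidity and the first Dirichlet eigenvalue}, Ann. Mat. Pura Appl. 201 (2022); arXiv:1910.04454.
\bibitem{PS} G. P\'olya, G. Szeg\H{o}, \emph{Isoperimetric Inequalities in Mathematical Physics}, Princeton University Press, 1951.
\bibitem{Pr} R. Prunier, \emph{Fuglede-type arguments for isoperimetric problems and applications to stability among convex shapes}, arXiv:2304.12157.
\bibitem{Sc} R. Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed., Cambridge University Press, 2014.
\bibitem{Wa} G.~N. Watson, \emph{A Treatise on the Theory of Bessel Functions}, 2nd ed., Cambridge University Press, 1944.
\bibitem{ZZ} W. Zhang, Q. Zhou, \emph{Sharp bounds for the P\'olya functional on convex domains}, arXiv:2612.37164.
\end{thebibliography}

\end{document}
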